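# Johnson-Lindenstrauss Compression with Scarce Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Johnson-Lindenstrauss (JL) matrix that is implemented by neurons must be *sign-consistent*: each column is either excitatory (non-negative) or inhibitory (non-positive). Allen-Zhu, Gelashvili, Micali and Shavit proved that such matrices compress well when half of the neurons are inhibitory, and hardly at all when none are. Real neural populations fall in between.

We determine how much inhibition compression needs. For each fixed distortion, we find the optimal output dimension, up to a constant factor, as a function of the input dimension, the confidence and the inhibitory fraction $p$. At high confidence it grows essentially as $1/p^2$, and so does the number of connections that an average inhibitory neuron must make. With polynomially related parameters, compressing $d$ neurons into $m$ with distortion $\varepsilon$ takes $\Theta(d/(\varepsilon\sqrt m))$ inhibitory neurons. We also treat arbitrary, correlated distributions of neuron types, and show that a population supports JL compression essentially if and only if it can balance excitation against inhibition on a *single* output neuron.

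## 1 Introduction

Many pathways in the brain pass the activity of a large population of neurons to a much smaller one. Ganguli and Sompolinsky [GS12] proposed that random synaptic connections let such a pathway keep similar activity patterns similar, by acting as a JL matrix [JL84]. Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] reconciled this proposal with Dale's principle, by which all outgoing synapses of a neuron have one sign. They also proved that a pathway without inhibitory neurons cannot compress significantly.

Their construction decides the type of each neuron by a fair coin. Yet only about a fifth of neocortical neurons are inhibitory (see, e.g., [FBC+26]), and the types of different neurons need not be independent. In this paper we ask what compression costs when the coin is not fair.

**JL Matrices and Neuron Types.** Throughout, $\varepsilon,\delta,p\in(0,1/2]$, logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and
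$$L\stackrel{\rm def}{=}\log(1/\delta).$$
We write $A_j$ for the $j$-th column of $A$, $\mathbf 1$ for an all-ones vector, and $\mathbf 1_T$ for the indicator vector of a set $T$.

An $m\times d$ matrix $A$ *preserves* $x$ if $\big|\|Ax\|^2-\|x\|^2\big|\le\varepsilon\|x\|^2$. A random matrix is *$(\varepsilon,\delta)$-JL* if it preserves each fixed $x\in\mathbb R^d$ with probability at least $1-\delta$.

We say that $A$ has *types* $\sigma\in\{-1,1\}^d$ if $\sigma_jA_{r,j}\ge0$ for all $r,j$. As in [AGMS14], the types are part of the randomness of $A$. A column is *inhibitory* if it has a negative entry. A random matrix is *$p$-inhibitory* if its expected number of inhibitory columns is at most $pd$. Our constructions are sign-consistent, while our lower bounds even allow inhibitory columns to mix signs.

### 1.1 Two Conflicting Requirements

**Balance.** When all input neurons are active together, excitation and inhibition must almost cancel, or else the output is far too long. If inhibitory neurons are rare, each must therefore deliver a large total synaptic weight: its column needs a large $\ell_1$ norm.

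**Equal Gain.** When one input neuron is active alone, the length of the output must not depend on its type: its column needs $\ell_2$ norm close to 1.

The usual way to balance a network is to make inhibitory synapses stronger, and this violates the second requirement. To meet both, an inhibitory neuron must spread its weight over many targets. But inhibitory neurons then overlap with one another, and only a larger output population can keep them apart.

### 1.2 Our Contributions

This conflict leads to the following question:

*How well can a sign-consistent JL matrix compress if only a fraction $p$ of its columns is inhibitory?*

The answer is given by the function
$$
M(p,\delta)\stackrel{\rm def}{=}
\begin{cases}
\dfrac1{p\,\delta}&\text{if }\delta\ge p,\\[2ex]
\dfrac{L^2}{p^2\,\log(1/p)\,\log(L/p)}&\text{if }\delta<p.
\end{cases}
$$
Call a distribution of types *$p$-unpredictable* if $\Pr[\sigma_j=-1\mid\sigma_1,\dots,\sigma_{j-1}]$ always lies in $[p,1-p]$. These are the sources of Santha and Vazirani [SV86]. The basic example makes each neuron inhibitory independently with probability $p$, and a matrix with such types is $p$-inhibitory.

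Our main results are three.

**Thm 1.** "COMPRESSION WITH ANY POSITIVE FRACTION OF INHIBITION." That is,

*For every $p$-unpredictable distribution, there is an $(\varepsilon,\delta)$-JL matrix with types so distributed and with $m=O(\varepsilon^{-2}M(p,\delta))$ rows.*

In the basic example with $\delta<p$, the columns are independent, and each has equal entries in randomly chosen rows.

- An *excitatory* column has $s=O(\varepsilon^{-1}L/\log(L/p))$ non-zero entries.
- An *inhibitory* column has $\lceil s(1-p)^2/p^2\rceil$ non-zero entries.

**Thm 2.** "THE PRICE OF SCARCE INHIBITION IS UNAVOIDABLE." That is, for an absolute constant $C$,

*(a) If $\delta\le2^{-10}$, every $p$-inhibitory $(\varepsilon,\delta)$-JL matrix has $m=\Omega(\min\{d,M(p,\delta)\})$.*

*(b) If $\delta\le(\varepsilon p)^C$, every such matrix has*
$$m=\Omega\left(\min\left\{d,\ \frac{L^2}{\varepsilon^2p^2\,\log(1/p)\,\log(L/(\varepsilon p))}\right\}\right).$$

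*(c) If $\delta\le(\varepsilon p)^C$, there is a fixed set of at most $d/\delta$ vectors such that the bound in (b) holds for every individual matrix that preserves them and has at most $pd$ inhibitory columns.*

Since the identity matrix is always available, for fixed $\varepsilon$ the optimal dimension is
$$\Theta\big(\min\{d,\,M(p,\delta)\}\big)\qquad\text{for all }d,\ \text{all }p,\ \text{and all }\delta\le2^{-10}.$$
In the range of (b), the factor $\varepsilon^{-2}$ of Theorem 1 is also optimal as long as $\varepsilon\ge(p/L)^{O(1)}$. For still smaller $\varepsilon$, we leave a gap of $\log(L/(\varepsilon p))/\log(L/p)$. Part (c) shows that choosing the types and weights with knowledge of the inputs does not help in the worst case.

When the parameters are polynomially related, the logarithms cancel.

**Corollary 1.1** (Square-root law). *Fix $c\ge5$ and $\gamma>0$. Let $d$ be large, $\delta=d^{-c}$, and $\varepsilon^{-2}d^\gamma\le m\le2^{-14}d$. The least expected number of inhibitory columns in a sign-consistent $m\times d$ matrix that is $(\varepsilon,\delta)$-JL is $\Theta\big(d/(\varepsilon\sqrt m)\big)$.*

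In particular, at fixed distortion, $\Theta(\sqrt d)$ inhibitory neurons are necessary and sufficient to compress by a large constant factor.

The third result concerns arbitrary distributions of types. For $b\ge1$, call a random vector $y\in\mathbb R^d$, distributed jointly with $\sigma$, a *$(b,\delta)$-balancing* of $\sigma$ if
$$\sigma_jy_j\ge1\ \text{ for all }j,\qquad\text{and}\qquad\Pr[\langle y,x\rangle^2>b]\le\delta\ \text{ for every unit vector }x.$$
Thus $y$ describes one output neuron that receives a synapse of strength at least 1 from every input neuron, and whose net input is nevertheless small.

**Thm 3.** "COMPRESSION IS EQUIVALENT TO BALANCING ONE NEURON." That is, for every distribution of $\sigma$,

*(a) If $\sigma$ has a $(b,\delta)$-balancing, then there is an $(\varepsilon,8\delta)$-JL matrix with types $\sigma$ and $m=O\big(\varepsilon^{-2}b\,(1+L/\log(2b))\big)$ rows.*

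*(b) If there is an $(\varepsilon,\delta)$-JL matrix with types $\sigma$ and $m$ rows, then $\sigma$ has a $(3m,(d+1)\delta)$-balancing.*

**Additional Results.** The many inhibitory connections of our construction are necessary, even if one accepts many more rows than the optimum.

**Thm 4.** *If $m\le2^{-14}d$ and $\delta\le(2m)^{-C}$, then every $p$-inhibitory $(\varepsilon,\delta)$-JL matrix has $\Omega\big(\frac{dL}{\varepsilon p\log(2m)}\big)$ negative entries in expectation.*

This is $\Omega\big(L/(\varepsilon p^2\log(2m))\big)$ synapses per inhibitory neuron. So a pathway with fewer inhibitory neurons needs *more* inhibitory synapses in total.

We also find the optimal dimension when each neuron has its own probability of being inhibitory (Corollary 6.1).

### 1.3 In Sum

Any constant fraction of inhibitory neurons is as good as one half, up to constant factors. As the fraction vanishes, both the output dimension and the fan-out of the inhibitory neurons must grow essentially as its inverse square.

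These statements concern the one-layer linear model of [AGMS14]; an interneuron changes the answer (see Section 6). Our constants are not optimized, and are too large to give numerical predictions for real tissue.

## 2 Related Mathematical Work

The closest work is [AGMS14]. For fair independent types it achieves $m=O(\varepsilon^{-2}L^2)$. Under mild restrictions on the parameters, it proves the lower bound $\Omega\big(\varepsilon^{-2}L\min\{\log d,L\}/\log(\varepsilon^{-2}L)\big)$ for all sign-consistent matrices. It also proves $m\ge(1-O(\varepsilon))\min\{d,1/\delta-2\}$ for non-negative matrices.

Jagadeesan [Jag19] simplified the upper bound and obtained a tradeoff between dimension and sparsity, and Skorski [Sko20] revisited the analysis. These works, like the reduction of Krahmer and Ward [KW11], use fair signs. We know of no earlier bound in terms of $p$. Even at $p=1/2$, our result for fixed $\varepsilon$, namely $\Theta(\min\{d,L^2/\log L\})$, improves the upper bound of [AGMS14] by a factor $\log L$, and improves its lower bound when $L\gg\log d$.

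Balance is a classical theme in neuroscience [vVS96]. Rajan and Abbott [RA06] studied the spectra of balanced random matrices with unequal populations, and we borrow their splitting of a matrix into a rank-one mean and a fluctuation. Rubin, Abbott and Sompolinsky [RAS17] derived balance from robust selectivity. Febbe et al. [FBC+26] studied how the accuracy of a reservoir classifier depends on the excitatory fraction. None of these gives a JL guarantee.

Several of our tools are adapted from elsewhere. Lemma 4.2 is an analogue, for *fixed* signs, of the bounds for sparse JL matrices with independent signs [KN14, Coh16, CJN18]. Its passage to independent entries goes back to Hoeffding [Hoe63], and resembles a coupling of Heidary [Hei26]. Lemma 5.1 adapts the counting of heavy entries in [NN13] and [AGMS14, Appendix C]. Fixed hard sets for unconstrained linear maps were found by Larsen and Nelson [LN16].

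## 3 A Simple Illustration

Suppose that a fifth of the columns are inhibitory, and that each excitatory column has $s$ entries equal to $1/\sqrt s$. Here are three ways to fill the inhibitory columns.

| Inhibitory column | $\ell_2$ norm | Sum of all entries of $A$ |
|---|---|---|
| $s$ entries $-1/\sqrt s$ | 1 | $\frac35d\sqrt s$ |
| $s$ entries $-4/\sqrt s$ | 4 | 0 |
| $16s$ entries $-1/(4\sqrt s)$ | 1 | 0 |

The first is the rule of [AGMS14]. By Cauchy-Schwarz it multiplies the squared norm of $\mathbf 1$ by at least $\frac9{25}sd/m$, so it fails unless $m=\Omega(sd)$. The second fails on a fifth of the basis vectors. The third is our construction.

The exponent 2 can already be seen from these two tests. Suppose that $A$ has unit columns, of which $pd$ are inhibitory, and that it preserves $\mathbf 1$. An excitatory column sums to at least 1, and an inhibitory one to at least $-\sqrt m$. Hence
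$$d/2-pd\sqrt m\le\langle\mathbf 1,A\mathbf 1\rangle\le\sqrt{2md},$$
which gives $m=\Omega(\min\{d,p^{-2}\})$. The remaining factors in Theorem 2 come from sharpening both estimates on the column sums.

## 4 Proof of Theorem 1

We first balance one neuron, and then expand that neuron into a matrix. The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *Every $p$-unpredictable $\sigma$ has a $(b,\delta)$-balancing for each of*
$$b=\frac1{p\delta}\qquad\text{and}\qquad b=\frac{4\log(2/\delta)}{p^2\log(1/p)}.$$
*In the basic example, it is given by $y_j=1$ for excitatory neurons and $y_j=-(1-p)/p$ for inhibitory ones.*

Let $P$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$. The second lemma shows that, after this projection, the signs of the columns do not matter.

**Lemma 4.2.** *Let $m=sq$ for positive integers $s,q$ with $\varepsilon q\ge2^{16}$. Fix integers $s_j$ and reals $c_j$ with $s\le s_j<m$ and $c_j^2s_j\le1$. Let $A_j=c_j\mathbf 1_{S_j}$, where the $S_j$ are independent, uniformly random $s_j$-subsets of $[m]$. If $\|x\|\le1$, then*
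$$Z\stackrel{\rm def}{=}\sum_{i\ne j}x_ix_j\langle PA_i,PA_j\rangle\qquad\text{satisfies}\qquad\Pr[|Z|>\varepsilon/2]\le2(\varepsilon q)^{-\varepsilon s/1024}.$$

**The Construction.** Given a $(b,\delta)$-balancing $y$ of $\sigma$, set
$$q=\left\lceil\frac{2^{16}b}\varepsilon\right\rceil,\qquad s=\left\lceil\frac{2^{10}}\varepsilon\left(1+\frac{\log(2/\delta)}{\log(2b)}\right)\right\rceil,\qquad m=sq.\tag{4.1}$$
Draw $y$, and let $s_j=\min\{m,\lceil sy_j^2\rceil\}$. Then draw independent uniform $s_j$-subsets $S_j\subseteq[m]$, and let
$$A_j=\frac{\sqrt s\,y_j}{s_j}\,\mathbf 1_{S_j}.$$

**Lemma 4.3.** *This matrix has types $\sigma$ and is $(\varepsilon,8\delta)$-JL.*

*Proof.* The types are correct because $y_j$ has sign $\sigma_j$. Column $j$ sums to $\sqrt s\,y_j$. Hence, for a unit vector $x$,
$$\|Ax\|^2=\frac{\langle y,x\rangle^2}q+\sum_jx_j^2\|PA_j\|^2+Z.\tag{4.2}$$

The first term lies in $[0,b/q]\subseteq[0,\varepsilon/2]$, except with probability $\delta$.

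For the second term, we claim that
$$1-1/s-y_j^2/q\le\|PA_j\|^2\le1.$$
If $s_j<m$, this follows from $\|PA_j\|^2=sy_j^2/s_j-y_j^2/q$ and $s_j=\lceil sy_j^2\rceil\ge s$. If $s_j=m$, then $PA_j=0$ and $y_j^2/q>1-1/m$, so the claim holds again.

It remains to bound $\Sigma=\sum_jx_j^2y_j^2$. Let $\tau_j$ be fresh independent fair signs, and let $R=\sum_j\tau_jx_jy_j$. Given $y$, we have $\mathbb ER^2=\Sigma$ and $\mathbb ER^4\le3\Sigma^2$. By the Paley-Zygmund inequality, $R^2>\Sigma/4$ with conditional probability at least $3/16$. Given $\tau$, on the other hand, $R^2>b$ has probability at most $\delta$. Therefore $\Pr[\Sigma>4b]\le16\delta/3$. Outside this event, the second term lies in $[1-1/s-4b/q,\,1]\subseteq[1-\varepsilon/2,\,1]$.

For the third term, condition on $y$ and discard the columns with $s_j=m$, which contribute nothing. Lemma 4.2 and (4.1) give $|Z|\le\varepsilon/2$, except with probability $\delta$.

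The three failure probabilities add up to less than $8\delta$. □

**Proof of Theorem 1.** Apply Lemmas 4.1 and 4.3 with $\delta/8$ in place of $\delta$.

If $\delta\ge p$, take $b=8/(p\delta)$. Then $s=O(1/\varepsilon)$ and $m=O(\varepsilon^{-2}/(p\delta))$.

If $\delta<p$, take $b=4\log(16/\delta)/(p^2\log(1/p))$. Since $2b\ge L/p$ and $0<\log(L/p)\le2L$, we get $s=O(\varepsilon^{-1}L/\log(L/p))$. Hence $m=O(sb/\varepsilon)=O(\varepsilon^{-2}M(p,\delta))$. ∎

## 5 Proof of Theorem 2

**High Level Proof Sketch.** We keep only $n=\Theta(m)$ columns, and estimate the sum of the inhibitory ones in two ways.

- Preserving all $a$-sparse vectors forces a typical excitatory column to have $\ell_1$ norm $\Omega(\sqrt{a/\varepsilon})$. The inhibitory columns must cancel this weight, so their sum is long. A union bound lets us take $a\approx L/\log n$.
- Preserving sums of $k$ inhibitory columns forces their average inner product to be $O(\varepsilon/k)$, so their sum is short. We do not know which columns are inhibitory. However, a window of $k/p$ columns contains about $k$ of them, and has only $O(1/p)^k$ subsets of that size. This lets us take $k\approx L/\log(1/p)$.

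Comparing the two estimates gives $m=\Omega(ak/(\varepsilon p)^2)$.

### 5.1 A Fixed Hard Instance

Let $n\ge2^{13}m$ be a prime, let $a,k\ge2$ be integers, and let $\rho=3p/2\le3/4$. Index the coordinates of $\mathbb R^n$ by $\mathbb Z_n$, and put $w=\min\{n,\lceil k/\rho\rceil+1\}$. The *windows* are the $n(n-1)$ progressions
$$\{\alpha+\beta t:0\le t<w\},\qquad\alpha,\beta\in\mathbb Z_n,\ \beta\ne0,$$
counted with multiplicity. Each point lies in exactly $w(n-1)$ windows, and each pair of distinct points in exactly $w(w-1)$.

The set $X\subset\mathbb R^n$ consists of:

1. the vector $\mathbf 1$;
2. for each non-empty $T$ with $|T|\le a$, the vector $\mathbf 1_T$ and a $\frac12$-net, of size at most $5^{|T|}$, of the unit sphere of $\mathbb R^T$;
3. the vector $\mathbf 1_T$, for each subset $T$ of a window with $|T|\le k$.

The second class has at most $(n+1)^a6^a\le n^{2a}$ members. Since $w\le2k/\rho$, a window has at most $(2e/\rho)^k\le p^{-3k}$ subsets of size at most $k$. Thus
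$$|X|\le1+n^{2a}+n^2p^{-3k}.\tag{5.1}$$
For $k=2$ the last term may be dropped, because the third class adds no non-zero vector.

In this subsection, $A$ is a fixed $m\times n$ matrix that preserves all of $X$, and whose set $I$ of inhibitory columns has $|I|\le\rho n$. Define
$$\Gamma(T)=\sum_{i,j\in T,\ i\ne j}\langle A_i,A_j\rangle=\|A\mathbf 1_T\|^2-\sum_{j\in T}\|A_j\|^2.$$
Since $X$ contains the basis vectors,
$$\Gamma(T)\le2\varepsilon|T|\qquad\text{whenever }\mathbf 1_T\in X.\tag{5.2}$$

**Lemma 5.1.** $-\langle\mathbf 1,A\mathbf 1_I\rangle\ge\frac n{64}\sqrt{a/\varepsilon}$.

*Proof.* There are at least $n/4$ columns outside $I$. Their entries are non-negative, and the squares of these entries sum to at least $n/8$. Call such an entry *heavy* if its square exceeds $4\varepsilon/a$.

No row has $a$ heavy entries, since the corresponding columns $T$ would have $\Gamma(T)>4\varepsilon(a-1)\ge2\varepsilon a$, contrary to (5.2). Because $A$ preserves the nets, any submatrix with at most $a$ columns has operator norm at most $2\sqrt{1+\varepsilon}\le\sqrt6$. So the squares of the heavy entries sum to at most 6 in each row, and to at most $6m\le n/16$ overall.

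The squares of the remaining entries thus sum to at least $n/16$, and each of these entries is at most $2\sqrt{\varepsilon/a}$. Hence the entries outside $I$ sum to at least $\frac n{32}\sqrt{a/\varepsilon}$. The lemma follows, because all entries of $A$ together sum to $\langle\mathbf 1,A\mathbf 1\rangle\le\sqrt{2mn}\le n/64$. □

**Lemma 5.2.** $\|A\mathbf 1_I\|^2\le3n+6\varepsilon\rho^2n^2/k$.

*Proof.* Every subset $T$ of a window satisfies
$$\Gamma(T)\le2\varepsilon|T|+\frac{2\varepsilon}{k-1}|T|(|T|-1).$$
For $|T|\le k$ this follows from (5.2). For $|T|>k$ it follows by averaging (5.2) over the $k$-subsets of $T$, which gives $\frac{k(k-1)}{|T|(|T|-1)}\Gamma(T)\le2\varepsilon k$.

Take $T=I\cap W$ and sum over all windows $W$:
$$w(w-1)\,\Gamma(I)\le2\varepsilon\,w(n-1)|I|+\frac{2\varepsilon}{k-1}\,w(w-1)|I|^2.$$
Since $\frac{n-1}{w-1}\le1+\rho n/k$ and $|I|\le\rho n$, we obtain $\Gamma(I)\le2\varepsilon n+6\varepsilon\rho^2n^2/k$. Finally, add $\sum_{j\in I}\|A_j\|^2\le(1+\varepsilon)n$. □

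**Lemma 5.3.** $m\ge2^{-16}\,ak/(\varepsilon\rho)^2$.

*Proof.* By Cauchy-Schwarz and the two lemmas,
$$\frac{n^2a}{2^{12}\varepsilon m}\le\|A\mathbf 1_I\|^2\le3n+\frac{6\varepsilon\rho^2n^2}k.$$
The left side is at least $8n$, so the last term is at least half of the left side. Rearranging gives the claim. □

### 5.2 From the Hard Instance to the Dimension Bound

**Proof of Theorem 2(b).** We may assume $m\le2^{-14}d$ and $m\le L^2/(\varepsilon p)^2$, since otherwise the bound holds. Choose a prime $n\in[2^{13}m,2^{14}m]$. Then $n\le d$ and $\log n=O(\log(L/(\varepsilon p)))$. The hypothesis $\delta\le(\varepsilon p)^C$ gives $L\ge C$ and, for large $C$,
$$\log n\le10+2\log L+2L/C\le L/8.$$
Therefore both
$$a=\left\lfloor\frac L{4\log n}\right\rfloor\qquad\text{and}\qquad k=\left\lfloor\frac L{12\log(1/p)}\right\rfloor$$
are at least 2, and (5.1) gives $|X|\le3\delta^{-1/2}$.

Keep $n$ columns of the given matrix, chosen uniformly at random and independently of it. The submatrix is again $p$-inhibitory and $(\varepsilon,\delta)$-JL. By Markov's inequality, it has at most $\rho n$ inhibitory columns with probability at least $1/3$. It fails to preserve $X$ with probability at most $3\sqrt\delta<1/3$. So Lemma 5.3 applies to some outcome, and it yields the bound. ∎

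**Proof of Theorem 2(c).** Let $m$ be the integer part of a sufficiently small constant times the minimum in (b); if $m=0$ there is nothing to prove. Define $n,a,k$ as above, so that $2n\le d$. Place a copy of $X$ on each of $\lfloor d/n\rfloor\ge2d/(3n)$ disjoint blocks of coordinates. This gives at most $d/\delta$ vectors.

Suppose that a matrix with at most $m$ rows and at most $pd$ inhibitory columns preserves them. Pad it with zero rows so that it has exactly $m$. Some block has at most $\rho n$ inhibitory columns, and Lemma 5.3 contradicts the choice of $m$. ∎

When $\delta$ is large, a JL matrix may violate the equal-gain requirement on all of its inhibitory columns, and a different argument is needed. We give it in Appendix B.

**Lemma 5.4.** *If $\delta\le2^{-10}$, every $p$-inhibitory $(\frac12,\delta)$-JL matrix has $m=\Omega\big(\min\{d,\ 1/(p\max\{p,\delta\})\}\big)$.*

**Proof of Theorem 2(a).** We may take $\varepsilon=1/2$. If $\delta\ge p$, use Lemma 5.4. If $(p/2)^C<\delta<p$, then $1\le L\le2C\log(1/p)$, so $M(p,\delta)=O(p^{-2})$ and Lemma 5.4 again suffices. If $\delta\le(p/2)^C$, use part (b). ∎

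**Proof of Corollary 1.1.** For the lower bound, repeat the last paragraph of the proof of Theorem 2(b), with a prime $n\in[2^{13}m,2^{14}m]$ and $a=k=2$. Now $\delta|X|\le d^{-5}(1+d^4)<1/3$, and Lemma 5.3 gives $p=\Omega(1/(\varepsilon\sqrt m))$.

For the upper bound, let $p=K/(\varepsilon\sqrt m)$ for a constant $K$. For large $d$ we have $\delta<p\le d^{-\gamma/4}$, so $M(p,\delta)\le(4c/\gamma)^2p^{-2}$. If $K$ is large enough in terms of $c$ and $\gamma$, Theorem 1 uses at most $m$ rows. ∎

## 6 Bounds for General Distributions of Types

**Proof of Theorem 3.** Part (a) is Lemma 4.3.

For part (b), let $y=\sqrt2A^{\mathsf T}\mathbf 1$ if $A$ preserves all $d$ basis vectors, and let $y=\sigma$ otherwise. In the first case, $\sigma_jy_j=\sqrt2\|A_j\|_1\ge\sqrt2\|A_j\|\ge1$. If $A$ also preserves the unit vector $x$, then
$$\langle y,x\rangle^2=2\langle\mathbf 1,Ax\rangle^2\le2m\|Ax\|^2\le3m.$$
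A union bound over these $d+1$ vectors completes the proof. ∎

**Neurons with Different Biases.** Suppose that the types are independent, and that the less likely type of neuron $j$ has probability $p_j$, where $0<p_1\le\dots\le p_d\le1/2$. It is then optimal to give each of the most predictable neurons an output neuron of its own, and to compress the rest.

**Corollary 6.1.** *For fixed $\varepsilon$ and all $\delta\le2^{-10}$, the least number of rows of an $(\varepsilon,\delta)$-JL matrix with these types is $\Theta(H)$, where*
$$H=\max_{j\in[d]}\ \min\{j,\ M(p_j,\delta)\}.$$

*Proof.* For the lower bound, keep the first $j$ columns, and negate those whose likelier type is inhibitory. The result is a $p_j$-inhibitory JL matrix, and Theorem 2(a) applies.

For the upper bound, let $j$ be the first index with $M(p_j,\delta)\le j$. If there is none, then $H=d$ and $\mathrm{diag}(\sigma)$ suffices. Otherwise $j-1\le H$ and $M(p_j,\delta)\le H$. Take the direct sum of $\mathrm{diag}(\sigma_1,\dots,\sigma_{j-1})$ with the matrix of Theorem 1 for the remaining types, which are $p_j$-unpredictable. □

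**Interneurons.** Our lower bounds depend on the pathway having one layer. In Lemma 4.2, take $s_j=s$, $c_j=1/\sqrt s$, $q=\lceil2^{16}/\varepsilon\rceil$, and $s$ a large constant times $L/\varepsilon$. Since $\|PA_j\|^2=1-1/q$, the matrix $PA$ is $(\varepsilon,\delta)$-JL with $O(\varepsilon^{-2}L)$ rows. Moreover,
$$PAx=Ax-\frac{\sqrt s}m\Big(\sum_jx_j\Big)\mathbf 1 .$$
So purely excitatory inputs suffice if one adds an inhibitory interneuron that reads all $d$ inputs and contacts all $m$ outputs.

# Appendix

## A Lemmas for Theorem 1: Upper Bound with Scarce Inhibition

Let $\phi(t)=e^t-1-t$, and note that $\phi(t)/t^2$ is increasing for $t>0$. Both lemmas use the following combination of Bennett's estimate with a weak form of the Kearns-Saul inequality [KS98].

**Fact A.1.** *Let $q>1$, and suppose that $\mathbb E\xi=0$, $|\xi|\le1$ and $\mathbb E\xi^2\le1/q$. Then for all real $t$,*
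$$\log\mathbb Ee^{t\xi}\le\min\{\phi(|t|)/q,\ t^2/\log q\}.$$

*Proof.* Expanding the exponential and using $|\xi|^i\le\xi^2$ for $i\ge2$ gives $\mathbb Ee^{t\xi}\le1+\phi(|t|)/q$. This proves the first bound.

Let $\ell=\log q$. If $|t|\le\ell$, then $\phi(|t|)/q\le t^2\phi(\ell)/(\ell^2q)\le t^2/\ell$, because $\phi(\ell)\le\ell e^\ell$. If $|t|>\ell$, then $\log\mathbb Ee^{t\xi}\le|t|\le t^2/\ell$. □

### A.1 Proof of Lemma 4.1

Condition on $\sigma_1,\dots,\sigma_{j-1}$, and let $r_j\in[p,1/2]$ be the probability of the less likely value of $\sigma_j$. Put $y_j=\sigma_j(1-r_j)/r_j$ if that value occurs, and $y_j=\sigma_j$ otherwise.

Then $1\le\sigma_jy_j\le1/p$. Conditionally on the earlier types, $y_j$ has mean 0 and variance $(1-r_j)/r_j\le1/p$. So for a unit vector $x$ we have $\mathbb E\langle y,x\rangle^2\le1/p$, and Markov's inequality gives the first value of $b$.

Next, apply Fact A.1 conditionally to each $py_j$, with $q=1/p$. This gives $\mathbb Ee^{tp\langle y,x\rangle}\le e^{t^2/\log(1/p)}$ for all $t$. By Chernoff's bound,
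$$\Pr[\langle y,x\rangle^2>b]\le2\exp\big(-bp^2\log(1/p)/4\big),$$
which gives the second value of $b$. □

### A.2 Proof of Lemma 4.2

The proof has three steps. We make the entries independent, bound the contribution of one row, and combine the rows.

**In the first step**, we couple each $S_j$ with independent bits. Independently for each $j$, order $[m]$ uniformly at random, and draw $N_j\sim\mathrm{Bin}(m,\pi_j)$, where $\pi_j=s_j/m$. Let $S_j$ consist of the first $s_j$ elements, and let $\eta_{r,j}$ indicate that $r$ is among the first $N_j$. The $\eta_{r,j}$ are then independent Bernoulli variables with means $\pi_j$.

Put $v_j=\mathrm{Var}(N_j)=s_j(1-\pi_j)$ and
$$D_j=\mathbb E(N_j-s_j)_+=\mathbb E(s_j-N_j)_+ .$$
Since $N_j-s_j$ is an integer, $2D_j=\mathbb E|N_j-s_j|\le v_j$. By symmetry, $\mathbb E[\eta_{r,j}\mid S_j]$ equals $1-D_j/s_j$ for $r\in S_j$, and $D_j/(m-s_j)$ for $r\notin S_j$. In both cases,
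$$\mathbb E[\eta_{r,j}-\pi_j\mid S_j]=\gamma_j\,(P\mathbf 1_{S_j})_r,\qquad\text{where }\gamma_j=1-D_j/v_j\ge1/2.$$

Define
$$\xi_{r,j}=\sqrt s\,c_j(\eta_{r,j}-\pi_j),\qquad z_j=\frac{x_j}{2\gamma_j},\qquad Q_r=\frac14\sum_{i\ne j}z_iz_j\xi_{r,i}\xi_{r,j}.$$
Then $\|z\|\le1$. The $\xi_{r,j}$ are independent and centered, with $|\xi_{r,j}|\le1$ and $\mathbb E\xi_{r,j}^2\le sc_j^2s_j/m\le1/q$. Because different columns are independent,
$$\frac{sZ}{16}=\mathbb E\Big[\sum_{r=1}^mQ_r\ \Big|\ S_1,\dots,S_d\Big].\tag{A.1}$$

**In the second step**, we show that for $0\le\theta\le\frac1{16}\log q$,
$$\mathbb Ee^{\pm\theta Q_r}\le1+16e^{4\theta}/q^2.\tag{A.2}$$

For $J\subseteq[d]$, let $U_J=\sum_{j\in J}z_j\xi_{r,j}$. Fact A.1 and the inequality $\phi(|tz_j|)\le z_j^2\phi(|t|)$ give
$$\log\mathbb Ee^{tU_J}\le\min\{e^{|t|}/q,\ t^2/\log q\}.$$
For $|t|\le\log q$, use the first bound and $e^u\le1+2u$ on $[0,1]$. For $|t|>\log q$, use the second bound and $e^{|t|}/q>1$. In either case,
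$$\mathbb Ee^{tU_J}\le1+\frac2q\exp\big(|t|+t^2/\log q\big).$$
Substitute $t=\sqrt{2\theta}\,g$ for an independent standard Gaussian $g$, and average over $g$. We have $|t|\le2\theta+g^2/4$, $t^2/\log q\le g^2/8$, and $\mathbb Ee^{3g^2/8}=2$. Hence
$$\mathbb Ee^{\theta U_J^2}\le1+4e^{2\theta}/q.\tag{A.3}$$

For all real $u$ and $v$, using $\binom{2i}i\ge2$,
$$\phi(\pm\theta uv)\le\phi(\theta uv)+\phi(-\theta uv)=\sum_{i\ge1}\frac{2(\theta uv)^{2i}}{(2i)!}\le\sum_{i\ge1}\frac{(\theta u^2)^i}{i!}\frac{(\theta v^2)^i}{i!}\le(e^{\theta u^2}-1)(e^{\theta v^2}-1).$$
The variables $U_J$ and $U_{J^c}$ are independent and centered, so (A.3) gives
$$\mathbb Ee^{\pm\theta U_JU_{J^c}}\le1+16e^{4\theta}/q^2 .$$
Finally, $Q_r$ is the average of $U_JU_{J^c}$ over all subsets $J$. Jensen's inequality now yields (A.2).

**In the third step**, we use that the $Q_r$ are independent. By (A.1), (A.2) and Jensen's inequality,
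$$\mathbb Ee^{\pm\theta sZ/16}\le\exp\big(16me^{4\theta}/q^2\big)=\exp\big(16se^{4\theta}/q\big).$$
Let $B=\varepsilon q\ge2^{16}$ and $\theta=\frac1{16}\log B$. Markov's inequality gives
$$\Pr[|Z|>\varepsilon/2]\le2\exp\left(-\varepsilon s\Big(\frac{\log B}{512}-16B^{-3/4}\Big)\right)\le2B^{-\varepsilon s/1024},$$
since $16B^{-3/4}\le2^{-8}\le(\log B)/1024$. □

## B Proof of Lemma 5.4: Lower Bound at Low Confidence

We may assume $m\le2^{-14}d$. Let $n\in[2^{13}m,2^{14}m]$ be a power of two. As in Section 5.2, pass to $n$ random columns. Call the resulting matrix $A$, and let $I$ be its set of inhibitory columns. Put
$$u_j=\langle\mathbf 1,A_j\rangle,\qquad R=\frac1n\sum_j\max\{-u_j,0\}.$$
Only columns in $I$ contribute to $R$. Whenever $A$ preserves $x$, we have $|\langle u,x\rangle|\le\sqrt{2m}\,\|x\|$.

**The negative weight is large.** By Markov's inequality, with probability at least $\frac13-8\delta-\delta\ge\frac14$ all of the following hold:

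- $|I|\le3n/4$;
- at most $n/8$ basis vectors are not preserved;
- $\mathbf 1$ is preserved.

In that case at least $n/8$ columns have $u_j\ge1/2$, while $\sum_ju_j\le\sqrt{2mn}\le n/64$. So $R\ge1/32$, and therefore
$$\mathbb E\min\{1,R\}\ge2^{-7}.\tag{B.1}$$

**Large column sums are rare.** For $h\in[n]$, let $N_h$ be the number of $j$ with $|u_j|>\sqrt{2mh}$. Let $x$ have independent fair signs on a uniformly random $h$-subset, and zeros elsewhere.

Given $A$, the subset contains such an index $j$ with probability at least $1-e^{-hN_h/n}\ge\frac12\min\{1,hN_h/n\}$. When it does, at least one of the two values of $x_j$ makes $|\langle u,x\rangle|\ge|u_j|$, and then $x$ is not preserved. Since $x$ is independent of $A$,
$$\mathbb E\min\{1,hN_h/n\}\le4\delta.\tag{B.2}$$

**Comparing the two.** Let $h_0$ be the least power of two that is at least $\max\{1,\delta/p\}$. Below, $h$ ranges over the powers of two with $h_0\le h<n$. If $N_n=0$, grouping the $u_j$ by magnitude gives
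$$R\le\frac{|I|}n\sqrt{2mh_0}+\sum_h\sqrt{4mh}\,\frac{N_h}n.$$
Since $\max\{1,\sqrt{4m/h}\}\le\sqrt{n/h}$, it follows that in every case
$$\min\{1,R\}\le\min\{1,N_n\}+\frac{|I|}n\sqrt{nh_0}+\sum_h\sqrt{n/h}\,\min\{1,hN_h/n\}.$$
Take expectations, and use (B.1), (B.2) and $\mathbb E|I|\le pn$:
$$2^{-7}\le4\delta+p\sqrt{nh_0}+14\delta\sqrt{n/h_0}\le2^{-8}+16\sqrt{np\max\{p,\delta\}}.$$
As $n\le2^{14}m$, this proves the lemma. □

## C Proof of Theorem 4: Lower Bound on Inhibitory Synapses

Choose a prime $n\in[2^{13}m,2^{14}m]$, and let $k=2$ and $a=\lfloor L/(4\log n)\rfloor$. Since $n\le(2m)^{14}$, we have $a\ge2$ for $C\ge112$, and $a=\Omega(L/\log(2m))$. The set $X$ of Section 5.1 has at most $2\delta^{-1/2}$ non-zero members.

Keep $n$ uniformly random columns. With probability at least $\frac13-2\sqrt\delta\ge\frac14$, the submatrix preserves $X$ and has at most $3pn/2$ inhibitory columns. On this event, Lemma 5.1 shows that the absolute values of its negative entries sum to at least $\frac n{64}\sqrt{a/\varepsilon}$. Their squares sum to at most $(1+\varepsilon)\cdot3pn/2$. By Cauchy-Schwarz, there are $\Omega(na/(\varepsilon p))$ of them.

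The expected number of negative entries in the whole matrix is $d/n$ times that in the submatrix. It is therefore $\Omega(da/(\varepsilon p))$. ∎
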